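# The Communication Cost of Transfer Learning for High-dimensional Quantile Regression with Small Heterogeneous Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quantile regression in dimension $p$ with an $s$-sparse target coefficient, a target sample of size $n_0$, and $K$ remote sources of size $n\le n_0$. The source coefficients lie within $\ell_1$-distance $\eta$ of the target. The Hessians of the sites are well conditioned but need not resemble each other. Suppose that the sources send $mp$ bits in total, with $m\ge\max(n,K,s)$, and that $p$ exceeds a fixed polynomial in $(s,K,n)$. Under mild growth conditions and up to logarithmic factors, we show that the worst-case squared error is at least the smaller of $(\eta^2\wedge\eta/\sqrt n)\,s/m$ and the target-only rate $s/n_0$. This holds for every protocol, with any number of rounds. A computationally inefficient pilot-sample protocol gives a matching upper bound, which determines the minimax rate up to logarithmic factors over an explicit range of budgets. In particular, for every $\varepsilon>0$ there is a regime in which pooling the $N=Kn$ source observations gives a polynomial gain, while $N^{1-\varepsilon}p$ bits give at most a polylogarithmic one.

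## 1 Introduction

Transfer learning is attractive when many institutions each hold a little relevant data. This is also when the data are hardest to bring together. For identically distributed sites the remedy is well understood. A few exchanges of gradients recover the accuracy of pooling (Wang et al., 2017; Jordan et al., 2019), and Tan et al. (2022) established this for quantile regression (QR). We ask whether the same is possible when the sites differ.

Following Zhang and Zhu (2022), we fix $\tau\in(0,1)$ and observe independent samples from
$$
y^{(k)}=(x^{(k)})^\top w^{(k)}+\epsilon^{(k)},\qquad \mathbb P(\epsilon^{(k)}\le0\mid x^{(k)})=\tau,\qquad k=0,\dots,K. \tag{1}
$$
The target $k=0$ has $n_0$ observations, each source has $n$, and $N=Kn$. The target coefficient $\beta=w^{(0)}\in\mathbb R^p$ is $s$-sparse, and $\|w^{(k)}-\beta\|_1\le\eta$ for every $k$. Write
$$
\zeta(n)=\eta^2\wedge\frac{\eta}{\sqrt n}.
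$$
For pooled linear regression with a common design and $N\ge n_0$, Li et al. (2022) showed that the minimax squared error is $\min\{s/n_0,\ s/N+\zeta(n_0)\}$, up to logarithmic factors. We call this the oracle rate.

Zhang and Zhu (2022) developed a convolution-smoothed two-step estimator for (1). They also gave a distributed version, which transmits gradients and a pilot sample of raw observations. Their theory requires the Hessians of the sites to be similar in an $\ell_1$ operator norm (their Condition 4); see also Tian and Feng (2023) and Huang et al. (2022). Li et al. (2024), He et al. (2024) and Bai et al. (2024) dispense with this requirement, but their guarantees deteriorate for small sources. The QR bound of Bai et al. has $\eta/\sqrt n$ in place of $\eta/\sqrt{n_0}$ when $n\le n_0$. The distributed method of He et al. assumes $n\gg Ks^2\log p$. Communication lower bounds for regression, such as those of Zhang et al. (2013) and Braverman et al. (2016), do not exceed the order of $p$ bits per site. They therefore do not restrict methods that exchange gradients.

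We show that parameter shift and Hessian shift together create a cost that interaction cannot remove. With a budget of $mp$ bits, the relevant rate is
$$
R(m)=\min\Big\{\frac{s}{n_0},\ \frac sN+\zeta(n_0)+\zeta(n)\,\frac sm\Big\}. \tag{2}
$$
We obtain three results, all under the regularity and growth conditions of Section 3 and all up to logarithmic factors.

1. If $m\ge\max(n,K,s)$ and $p\gtrsim s^3K^2n+n^3$, no protocol improves on $R(m)$. The number of rounds, the computation and the messages from the target to the sources are unrestricted.
2. A protocol with $O(\log K)$ rounds attains $R(m)$ when $m$ exceeds $K\vee s$ by a polylogarithmic factor and $m\le s(n^{-1}+\eta n^{-1/2})^{-2/3}$. It uses gradients and a pilot sample. Where both results apply, no encoding makes better use of the budget.
3. There are regimes in which the oracle rate is attainable and polynomially better than $s/n_0$, yet $N^{1-\varepsilon}p$ bits do not improve on $s/n_0$.

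Our hard instance hides a coefficient behind an undetectable sparse nuisance, as Cai and Guo (2017) did for confidence intervals. The proof combines the rectangle method (Razborov, 1992) with a direct-sum argument (Bar-Yossef et al., 2004). Its main new ingredient is Lemma 3, which says that sparse combinations of Gaussian columns cannot avoid any large rectangle once noise is added. Dagan and Shamir (2018) give related bounds for detecting correlations at identically distributed sites.

Section 2 presents the protocol, Section 3 the theorems, and Section 4 open questions. The proofs are in the appendices.

We write $L=\log p$ and $\|z\|_{(2s)}=\sup\{v^\top z:\|v\|_2\le1,\ \|v\|_0\le2s\}$. Constants $c,C$ depend only on $\tau$ and the constants in Conditions 1 and 2.

## 2 Methodology

### 2.1 Communication protocols

All sites share a random seed. At each step the target either stops and outputs $\hat\beta$, or names a source, which then sends one bit. Every decision may depend on the seed, the whole target sample and all earlier bits. A bit may also depend on its sender's data. The protocol has *budget* $m$ if at most $mp$ bits are sent. Up to a factor $L$ for numerical precision, $m$ counts the transmitted $p$-vectors.

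### 2.2 Learning the shape of the bias

Let $f_k(\cdot\mid x)$ be the conditional density of $\epsilon^{(k)}$, and let $M_k=\mathbb E[f_k(0\mid x)xx^\top]$ be the Hessian at site $k$. To first order, the contrasts shift the averaged gradient by a vector of the form $K^{-1}\sum_kM_kd_k$ with $\|d_k\|_1\le\eta$. The set of these vectors need not lie in a small $\ell_1$-ball. Its Gaussian width, however, is at most $C\eta\sqrt L$. The target could therefore correct the bias if it knew the set. We use a pilot sample to learn it.

The pilot is taken from a random subset of the sources and contains only observations with small residuals. It yields Powell's (1991) estimate of $M_k$, which is the Hessian of the convolution-smoothed loss with a uniform kernel. The joint moment constraint below is related to that of Li et al. (2024).

### 2.3 The algorithm

Put $T=\lceil\log_2(2K)\rceil$. Split each sample into $2T$ folds, of size $\bar n=\lfloor n/(2T)\rfloor$ at the sources and $\bar n_0=\lfloor n_0/(2T)\rfloor$ at the target. Define
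$$
\lambda=\sqrt{L/\bar n},\quad \lambda_0=\sqrt{L/\bar n_0},\quad \bar\zeta=\eta^2\wedge\eta\lambda,\quad \bar\zeta_0=\eta^2\wedge\eta\lambda_0,\quad \bar\vartheta=\lambda^2\vee\eta\lambda .
$$
The bandwidth, the pilot size and the number of pilot sources are
$$
h=\Big(\bar\vartheta^{1/3}+\frac{sL^2}{K\bar n}\Big)\wedge\frac{sL^2}{\bar n},\qquad n_*=\frac{m}{C_0L^2},\qquad K_0=K\wedge\Big\lfloor\frac{n_*}{\bar nh}\Big\rfloor .
$$
Finally, let
$$
\psi=\frac{sL}{K_0\bar nh}+\frac{L}{K_0}\mathbf 1\{K_0<K\}+\frac{\bar\vartheta}{h}+h^2,\qquad 
\mathcal E=C_4\Big(\frac{sL}{K\bar n}+\bar\zeta_0+\psi\bar\zeta\Big).
$$
The constants $C_0,\dots,C_4$ are large and are chosen in this order. We write $\widehat Q_k(w)$ for the average of the check loss $\rho_\tau(y-x^\top w)$ over a previously unused fold of site $k$, where $\rho_\tau(t)=t(\tau-\mathbf 1\{t\le0\})$.

**Algorithm 1 (Pilot-Trans-QR).** Let $b$ minimize $\widehat Q_0$ over $s$-sparse vectors, and set $r^2=C_1s\lambda_0^2$. If $\eta>s/\sqrt{n_0}$ or $r^2\le2\mathcal E$, return $b$. Otherwise perform the following steps $T$ times and then return $b$. In each pass,
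$$
\bar r^2=C_1(r^2+\bar\zeta),\qquad \omega^2=C_2\Big\{\frac{sL}{K\bar n}+(\psi+\bar r^2)\bar r^2\Big\},\qquad \sigma^2=C_3(\omega^2+\bar\zeta_0).
$$

1. **Local fitting.** Source $k$ computes $\hat w_k\in\arg\min\{\widehat Q_k(w):\|w-b\|_1\le\eta\}$.
2. **Transferring.** On another fold, source $k$ computes and sends
$$g_k=\bar n^{-1}\sum_i(\mathbf 1\{y_i\le x_i^\top\hat w_k\}-\tau)x_i .$$
The target draws a uniformly random set $\mathcal P$ of $K_0$ sources. Each $k\in\mathcal P$ sends those $x_i$ in this fold for which $|y_i-x_i^\top\hat w_k|\le h$. The target forms $\bar g=K^{-1}\sum_kg_k$ and $\widehat M_k=(2\bar nh)^{-1}\sum_{\text{sent}}x_ix_i^\top$.
3. **Screening.** Let $\mathcal D=\{d:\|d\|_1\le2\eta,\ \|d\|_2\le2\bar r\}$. Let $\mathcal F$ be the set of $s$-sparse $b'$ with $\|b'-b\|_2\le r$ such that, for some $d_k\in\mathcal D$,
$$
\Big\|\bar g-\frac1{K_0}\sum_{k\in\mathcal P}\widehat M_k(b-b'+d_k)\Big\|_{(2s)}\le\omega .
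$$
4. **Debiasing.** Let $\mathcal N$ be a maximal $\sigma$-separated subset of $\mathcal F$. Replace $b$ by a minimizer of $\widehat Q_0$ over $\mathcal N$, keeping $b$ if $\mathcal N$ is empty. Replace $r^2$ by $\mathcal E+r^2/2$.

Each pilot source sends at most $C\bar nh$ rows per pass. Transmitted numbers are clipped to $[-p,p]$ and rounded to multiples of $p^{-10}$.

## 3 Theoretical Guarantees

### 3.1 Estimation error of Pilot-Trans-QR

**Condition 1.** For all $k$ and $x$, the density $f_k(\cdot\mid x)$ is $l_0$-Lipschitz, is at most $f_u$, and is at least $f_l>0$ on $[-b_0,b_0]$.

**Condition 2.** For all $k$, all unit vectors $v$ and all $t\ge0$, we have $\mathbb P(|v^\top x^{(k)}|\ge v_1t)\le2e^{-t^2/2}$ and $\mathbb E(v^\top x^{(k)})^2\ge\gamma_0>0$.

**Condition 3.** $L^3\le n\le n_0\le N\le p$, $\ n_0\ge sL^4$, $\ \eta\le\sqrt n/L^2$, $\ s\ge2$, and $p$ exceeds a large constant.

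**Remark 1.** Conditions 1 and 2 concern one site at a time. They allow an intercept, covariate shift and heteroscedasticity. No similarity between the matrices $M_k$ is assumed.

Let $\Theta(s,\eta)$ be the class of models (1) that satisfy Conditions 1 and 2, with $\|\beta\|_0\le s$ and $\max_k\|w^{(k)}-\beta\|_1\le\eta$. Put $\vartheta=n^{-1}+\eta n^{-1/2}$.

**Theorem 1.** *Assume Condition 3 and $m\ge(K\vee s)L^6$. Algorithm 1 has budget $m$. For every model in $\Theta(s,\eta)$, with probability at least $1-C/p$,*
$$
\|\hat\beta-\beta\|_2^2\le CL^6\min\Big\{\frac s{n_0},\ \frac sN+\zeta(n_0)+\zeta(n)\Big(\frac sm+\vartheta^{2/3}\Big)\Big\}.
$$

### 3.2 A lower bound for all protocols

From now on, the constants in Conditions 1 and 2 are taken loose enough to admit the following Gaussian models. The covariates consist of an intercept and a centered Gaussian vector whose covariance has eigenvalues in $[1/2,2]$. The errors are Gaussian, independent of the covariates, with variance in $[1/2,1]$.

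**Theorem 2.** *Assume Condition 3, $m\ge\max(n,K,s)$, and $p\ge C(s^3K^2n+n^3)$ for a large constant $C$. Every protocol with budget $m$ satisfies*
$$
\sup_{\Theta(s,\eta)}\mathbb P\big(\|\hat\beta-\beta\|_2^2\ge cL^{-3/2}R(m)\big)\ge\frac13 .
$$

**Remark 2.** The proof uses Gaussian linear models, so the bound also holds for mean regression. Each source has a weak contrast in a private direction $u_k$. Its covariates along $u_k$ are correlated with those along $\beta$, in such a way that $\beta$ cancels from $\mathbb E(xy)$. To reveal $\beta$, the source must describe its covariates along $u_k$. It does not know $u_k$, so each useful bit costs about $p$ transmitted bits.

### 3.3 The minimax rate

Let $\mathcal R(m)$ be the infimum of those $t$ for which some protocol with budget $m$ has $\sup_{\Theta(s,\eta)}\mathbb P(\|\hat\beta-\beta\|_2^2>t)\le1/4$.

**Corollary 1.** *Assume the hypotheses of Theorems 1 and 2. If $m\le s\vartheta^{-2/3}$, or if $\zeta(n)\vartheta^{2/3}\le s/N+\zeta(n_0)$, then*
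$$
cL^{-3/2}R(m)\le\mathcal R(m)\le CL^6R(m).
$$

Either assumption lets the remaining terms in Theorem 1 absorb $\zeta(n)\vartheta^{2/3}$, which proves the corollary.

**Remark 3.** If $\eta\le n^{-1/2}$ and $m\ge K$, the last term in (2) is at most $s/N$. If $\eta\ge n^{-1/2}$, it dominates $s/N+\zeta(n_0)$ exactly when $m\lesssim\min\{K\eta\sqrt n,\ s\sqrt{n_0/n}\}$. This threshold can exceed $K$ by a polynomial factor.

**Corollary 2.** *Fix $0<\varepsilon\le1/4$ and let $s\to\infty$ with*
$$
n=s,\qquad n_0\asymp s^{1+2\varepsilon},\qquad K\asymp s^{3\varepsilon},\qquad \eta=s^{1/2-2\varepsilon},\qquad p=s^6 .
$$
*For fixed $\mu$, up to powers of $\log s$,*
$$
\mathcal R(s^{1+\mu})\asymp
\begin{cases}
s^{-2\varepsilon}\quad(\text{the target-only rate}),&\mu\le0,\\
s^{-2\varepsilon-\mu},&0<\mu<\varepsilon,\\
s^{-3\varepsilon}\quad(\text{the oracle rate}),&\mu\ge\varepsilon .
\end{cases}
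$$

*Proof.* Here $s/n_0\asymp\zeta(n)\asymp\vartheta\asymp s^{-2\varepsilon}$ and $s/N\asymp\zeta(n_0)\asymp s^{-3\varepsilon}$. For $\mu>0$, apply Corollary 1 with its second alternative. For $\mu\le0$, use Theorem 2 at $m=s$ and the initial estimator of Algorithm 1, which needs no communication. ∎

With $\varepsilon=1/4$ we have $\eta=1$. Every source may then send $s^{1/4}p$ bits without giving any polynomial gain. The budget $m=s$ is of order $N^{1/(1+3\varepsilon)}$, so for small $\varepsilon$ its exponent approaches that of the full data.

## 4 Discussion

When small sources differ from the target in both their coefficients and their Hessians, additional rounds cannot replace additional bits. In the range of Corollary 1, gradients together with a pilot sample are optimal up to logarithmic factors.

Several questions remain. Algorithm 1 uses $s$, $\eta$ and the model constants, and its computation at the target is not polynomial. The lower bound needs $p$ to be polynomially large, and we do not know how far this can be relaxed. We have not shown that the term $\zeta(n)\vartheta^{2/3}$, which comes from smoothing, is necessary. We have also assumed that all $K$ sources are transferable.

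## Appendix A. Proof of Theorem 1

Let $Q_k$ be the population check loss, normalized by $Q_k(w^{(k)})=0$. For a unit vector $v$, the function $t\mapsto Q_k(w^{(k)}+tv)$ has derivative zero at $0$ and second derivative $\mathbb E[f_k(tx^\top v\mid x)(x^\top v)^2]$. The latter is at most $C$, and it is at least $f_l\gamma_0/2$ for $|t|\le c$. By convexity,
$$
c(\|\Delta\|_2^2\wedge\|\Delta\|_2)\le Q_k(w^{(k)}+\Delta)\le C\|\Delta\|_2^2. \tag{3}
$$

Fix $b$, a number $a\ge0$, and a fold of size $n'$. With probability at least $1-p^{-3}$,
$$
\sup_{\|\Delta\|_1\le a}\big|(\widehat Q_k-Q_k)(b+\Delta)-(\widehat Q_k-Q_k)(b)\big|\le Ca\sqrt{L/n'}. \tag{4}
$$
To see this, take moment norms of order $L$. Symmetrization and contraction (Ledoux and Talagrand, 1991) bound the norm of the left side by $4a$ times that of $\|\sum_i\varepsilon_ix_i/n'\|_\infty$, where the $\varepsilon_i$ are random signs. By Condition 2 the last norm is at most $C\sqrt{L/n'}$. Markov's inequality gives (4).

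By (3) and (4), $\widehat Q_0(\beta+\Delta)>\widehat Q_0(\beta)$ for all $2s$-sparse $\Delta$ with $\|\Delta\|_2^2=C_1s\lambda_0^2$. Convexity along rays then gives $\|b-\beta\|_2\le r$ for the initial estimator. If $\eta>s/\sqrt{n_0}$, then $\zeta(n_0)\ge s/n_0$ and the theorem follows. Assume from now on that $\eta\le s/\sqrt{n_0}$.

**Lemma 1.** *Suppose that $\psi$ and $r^2$ are below a small constant, and that a pass starts with $\|b-\beta\|_2\le r$. With conditional probability at least $1-Cp^{-2}$, its output $b^+$ satisfies $\|b^+-\beta\|_2^2\le\mathcal E+r^2/2$.*

*Proof.* Note that $\bar\zeta\le\bar\vartheta\le\psi$ and $\bar nh\ge L$.

*Local fits.* The point $b+w^{(k)}-\beta$ is feasible in step 1. Hence (3) and (4) give $\|\hat w_k-w^{(k)}\|_2^2\le C(r^2+\eta\lambda)$ for all $k$. Also $\|\hat w_k-w^{(k)}\|_2\le r+2\eta$. Therefore $\|\hat w_k-w^{(k)}\|_2\le\bar r$, and
$$
\hat w_k-w^{(k)}=b-\beta+d_k^*\quad\text{with }d_k^*\in\mathcal D. \tag{5}
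$$
We now condition on the $\hat w_k$. The Lipschitz condition gives
$$
\|\mathbb Eg_k-M_k(\hat w_k-w^{(k)})\|_2\le C\bar r^2,\qquad \|\mathbb E\widehat M_k-M_k\|_{\rm op}\le C(h+\bar r). \tag{6}
$$
The number of selected rows at a pilot source is binomial with mean at most $2f_u\bar nh$. So with probability $1-Cp^{-2}$ no row limit is reached and no number is clipped. Rounding then changes $\bar g$ and $\widehat M_k$ by at most $Cp^{-8}$ in norm, which is negligible because $\omega^2\ge1/p$.

*Gradients.* A sub-Gaussian bound in each coordinate gives $\|\bar g-\mathbb E\bar g\|_{(2s)}\le C\sqrt{sL/(K\bar n)}$.

The vectors $M_k(\hat w_k-w^{(k)})$ have norm at most $C\bar r$. Their average over $\mathcal P$ differs in norm from their average over all sources by at most $C\bar r\sqrt{L/K_0}\,\mathbf 1\{K_0<K\}$. This follows from Hoeffding's (1963) comparison with sampling with replacement, the Kahane–Khintchine inequality of order $L$, and Markov's inequality. Together with (6), and for large $C_2$,
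$$
\Big\|\bar g-\frac1{K_0}\sum_{k\in\mathcal P}M_k(\hat w_k-w^{(k)})\Big\|_{(2s)}\le\frac\omega2. \tag{7}
$$

*Hessians.* Let $q=1\vee\lceil\eta/\lambda\rceil$. Then $\eta\le\sqrt q\,\bar r$ and $qL/\bar n\le2\bar\vartheta$. Let $S_q$ be the set of $q$-sparse unit vectors. Sorting coordinates into blocks of size $q$ shows that $\mathcal D\subset4\bar r\,\mathrm{conv}(S_q)$. Moreover, $S_q$ lies in twice the convex hull of at most $(5p)^q$ of its points.

For unit vectors $v,d$ and integers $j\ge2$,
$$
\mathbb E\big|\mathbf 1\{|y-x^\top\hat w_k|\le h\}(v^\top x)(d^\top x)\big|^j\le C^jj!\,h .
$$
Condition on $\mathcal P$ and fix unit vectors $v$ and $d_k$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$
\Big|\frac1{K_0}\sum_{k\in\mathcal P}v^\top(\widehat M_k-\mathbb E\widehat M_k)d_k\Big|\le C\Big(\sqrt{\frac t{K_0\bar nh}}+\frac t{K_0\bar nh}\Big).
$$
Take $t=C(s+K_0q)L$, so that $t/(K_0\bar nh)\le C\psi$. Apply a union bound over the finite sets above, with $v$ from $S_{2s}$, and with the $d_k$ either chosen separately from $S_q$ or all equal to one vector from $S_{2s}$. With (6), this gives
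$$
\Big\|\frac1{K_0}\sum_{k\in\mathcal P}(\widehat M_k-M_k)(\Delta+d_k)\Big\|_{(2s)}\le C\bar r(\sqrt\psi+\bar r)\le\frac\omega2 \tag{8}
$$
simultaneously for all $d_k\in\mathcal D$ and all $2s$-sparse $\Delta$ with $\|\Delta\|_2\le r$.

*Size of $\mathcal N$.* By (5), (7) and (8), $\beta\in\mathcal F$. For each $b'\in\mathcal F$, choose witnesses $d_k'$ and put $z'=K_0^{-1}\sum_{\mathcal P}M_kd_k'$. Let $\bar M=K_0^{-1}\sum_{\mathcal P}M_k$. For $b',b''\in\mathcal F$, (8) yields $\|\bar M(b''-b')+z'-z''\|_{(2s)}\le3\omega$. Testing against $b''-b'$ gives
$$
f_l\gamma_0\|b'-b''\|_2\le3\omega+\|z'-z''\|_2 .
$$
For large $C_3$, the points $z'$ attached to $\mathcal N$ are therefore $c\sigma$-separated.

These points lie in a set of diameter at most $C\eta$. Its Gaussian width is at most $2\eta\max_k\mathbb E\|M_kG\|_\infty\le C\eta\sqrt L$, where $G$ is standard normal. If $\eta\le\lambda_0$, then $\sigma^2\ge C_3\eta^2$. In this case $\mathcal N$ is a single point, which is within $\sigma$ of $\beta$. If $\eta>\lambda_0$, Sudakov's inequality gives $\log|\mathcal N|\le C\eta^2L/\sigma^2$. Hence $(\log|\mathcal N|+L)/\bar n_0\le C\sigma^2$.

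*Selection.* In the second case, the target fold is independent of $\mathcal N$. A sub-Gaussian union bound gives
$$
|(\widehat Q_0-Q_0)(b')-(\widehat Q_0-Q_0)(\beta)|\le C\sigma\|b'-\beta\|_2\qquad\text{for all }b'\in\mathcal N.
$$
Some point of $\mathcal N$ is within $\sigma$ of $\beta$, and all its points are within $2r\le1$. By (3), $\|b^+-\beta\|_2\le C\sigma$.

In both cases,
$$
\|b^+-\beta\|_2^2\le C\Big(\frac{sL}{K\bar n}+\bar\zeta_0+\psi\bar\zeta\Big)+C(\psi+r^2)r^2\le\mathcal E+\frac{r^2}2 .\qquad∎
$$

*Proof of Theorem 1.* Since $T\le CL$, we have $\bar\zeta\le CL\zeta(n)$, $\bar\zeta_0\le CL\zeta(n_0)$ and $\bar\vartheta\le CL^2\vartheta$. Condition 3 also gives $\bar\vartheta\le C/L$ and $sL^2/(K\bar n)\le CsL^3/N\le C/L$. We bound the terms of $\psi$ in turn.

- If $K_0<K$, then $K_0\bar nh\ge n_*/2$, because $\bar nh\le sL^2\le n_*$. The first two terms then total at most $CsL^5/m\le C/L$.
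- If $K_0=K$, the first term is at most $1/L$. Its product with $\bar\zeta$ is at most $(\bar\vartheta/h)\,sL/(K\bar n)$.
- The third term is at most $\bar\vartheta^{2/3}+\bar\vartheta\bar n/(sL^2)$. Since $\eta\le s/\sqrt{n_0}$, the last summand is at most $1/L$. Since $\bar\zeta\bar\vartheta=\eta^2\lambda^2$, its product with $\bar\zeta$ is $\eta^2/(sL)\le\zeta(n_0)$.
- The fourth term is at most $2\bar\vartheta^{2/3}+C(sL^3/N)^2$.

Thus $\psi\le CL^{-2/3}$ and
$$
\mathcal E\le CL^6\{s/N+\zeta(n_0)+\zeta(n)(s/m+\vartheta^{2/3})\}.
$$
The initial $r^2$ is at most $CsL^2/n_0\le C/L^2$, and $r$ never increases. So Lemma 1 applies in every pass. At termination, $r^2\le2\mathcal E+2^{-T}C_1s\lambda_0^2\le C\mathcal E$. The number of bits is at most $CT(K+n_*)pL$, which is at most $mp$ for large $C_0$. ∎

## Appendix B. Proof of Theorem 2

The symbols introduced here are local to this appendix.

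### B.1 Gaussian lemmas

Let $\gamma$ be the standard Gaussian measure, and let $D(\nu)$ be the relative entropy of a law or density $\nu$ with respect to $\gamma$. In dimension $n'$, let $\mathsf M_\rho(\cdot,x)$ be the density of $N(\rho x,(1-\rho^2)I)$ with respect to $\gamma$:
$$
\log\mathsf M_\rho(z,x)=\frac{\rho\langle z,x\rangle}{1-\rho^2}-\frac{\rho^2(\|z\|_2^2+\|x\|_2^2)}{2(1-\rho^2)}-\frac{n'}2\log(1-\rho^2). \tag{9}
$$
Put $\mathsf T_\rho f(x)=\int f(z)\mathsf M_\rho(z,x)\,d\gamma(z)$. Then $\mathsf T_\rho\mathsf M_{\rho'}(z,\cdot)=\mathsf M_{\rho\rho'}(z,\cdot)$. We use two known inequalities.

- *Hypercontractivity* (Nelson, 1973). For $q\ge1$, $\|\mathsf T_\rho f\|_{q}\le\|f\|_{1+\rho^2(q-1)}$, with norms taken under $\gamma$.
- *Entropic Brascamp–Lieb inequality* (Carlen and Cordero-Erausquin, 2009; Lehec, 2013). Let $P_i$ be orthogonal projections and $c_i\ge0$, with $\sum_ic_iP_i\preceq I$. Then $\sum_ic_iD(P_i\nu)\le D(\nu)$, where $P_i\nu$ is the image of $\nu$ on the range of $P_i$. The usual statement assumes $\sum_ic_iP_i=I$. Adding rank-one projections reduces our version to it.

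Split a Euclidean space into at most $2K$ blocks of dimension at most $n$. A *$\kappa$-product* is a probability density with respect to $\gamma$ that factorizes over the blocks and is bounded by $e^\kappa$. Below, $\kappa\ge\max(n,K,s)$ exceeds a large absolute constant, and $c_1$ is a small absolute constant.

**Lemma 2.** *Let $\rho^2\le c_1/(\kappa\log\kappa)$, and let $X_1,\dots,X_J$ be independent with law $\gamma$. Define*
$$
\delta=\sup_\varphi\Big\{1-\frac1J\sum_{j=1}^J\mathsf T_\rho\varphi(X_j)\Big\},
$$
*where $\varphi$ ranges over the $2\kappa$-products. Then $0\le\delta\le1$ and $\mathbb E\delta\le C(K\sqrt{n/J}+\kappa^{-4})$.*

*Proof.* The choice $\varphi=1$ shows $\delta\ge0$, and $\delta\le1$ is clear. Let $\varphi_k$ be the block densities of $\varphi$, and let $\nu_k=\varphi_k\gamma$. Each $\varphi_k$ is bounded by $e^{2\kappa}$. Hence
$$\nu_k(\|z\|_2^2>20\kappa)\le e^{2\kappa}2^{n/2}e^{-5\kappa}\le e^{-2\kappa}.$$
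Define
$$
h_k(x_k)=\int_{\|z\|_2^2\le20\kappa}\{\mathsf M_\rho(z,x_k)\wedge2\}\,d\nu_k(z)\ \le\ \mathsf T_\rho\varphi_k(x_k).
$$
Let $\|z\|_2^2\le20\kappa$ and $x_k\sim\gamma$. By (9), for small $c_1$, we have $|\log\mathsf M_\rho(z,x_k)|\le1/4$ except with probability $\kappa^{-10}$. Also $\mathbb E\mathsf M_\rho(z,x_k)^2=\mathsf M_{\rho^2}(z,z)\le2$. Consequently
$$
\mathbb E(\mathsf T_\rho\varphi_k-h_k)+\mathbb E(1/2-h_k)_+\le C\kappa^{-5}. \tag{10}
$$

Take $q=1+\log\kappa$ and $A=e^5$. Hypercontractivity gives $\|\mathsf T_\rho\varphi\|_q\le\exp(2\kappa\rho^2\log\kappa)\le e$. So
$$
\mathbb E(\mathsf T_\rho\varphi-A)_+\le e^qA^{1-q}=e\kappa^{-4}. \tag{11}
$$
Now put
$$
\Psi_\varphi=\min\Big\{A,\prod_k(h_k\vee\tfrac14)\Big\}-4A\sum_k(\tfrac12-h_k)_+ .
$$
If some $h_k<1/4$, then $\Psi_\varphi\le0$. Otherwise $\Psi_\varphi\le\prod_kh_k$. In either case $\Psi_\varphi\le\mathsf T_\rho\varphi$. The minimum is $4A$-Lipschitz in each $h_k$, and $\mathbb E\mathsf T_\rho\varphi=1$. Thus (10) and (11) give $\mathbb E\Psi_\varphi\ge1-C\kappa^{-4}$.

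By symmetrization, it remains to bound the Rademacher complexity $\mathbb E\sup_\varphi J^{-1}\sum_j\varepsilon_j\Psi_\varphi(X_j)$. Up to one fixed function, the functions $\log\mathsf M_\rho(z,\cdot)$ with $\|z\|_2^2\le20\kappa$ are affine, with slope norm and intercept bounded by $1$. Their complexity is at most $C\sqrt{n/J}$. The map $t\mapsto e^t\wedge2$ is Lipschitz, so contraction and passage to convex hulls give the same bound for the class of all $h_k$. Finally, $\Psi_\varphi$ is built from the $h_k$ by summation over $k$ and the Lipschitz maps $\log(t\vee1/4)$, $e^t\wedge A$ and $(1/2-t)_+$. Its complexity is therefore at most $CK\sqrt{n/J}$. ∎

A *$(d,J)$-vector* is a random vector in $\mathbb R^{dJ}$ obtained as follows. Divide the coordinates into $d$ groups of size $J$. Independently in each group, set one uniformly chosen coordinate to $d^{-1/2}$ and the others to zero. Put $\bar s=s-1$.

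**Lemma 3.** *Let $\alpha^2=c_1\bar s/(2\kappa\log\kappa)$. Let $V$ have $\bar sJ$ independent columns with law $\gamma$, and let $v$ be an independent $(\bar s,J)$-vector. There is $\delta^*(V)\ge0$ with $\mathbb E\delta^*\le C(sK\sqrt{n/J}+\kappa^{-3})$ such that, simultaneously for all $\kappa$-products $f$,*
$$
\mathbb E_v\,\mathsf T_\alpha f(Vv)\ge1-\delta^*(V).
$$

*Proof.* We use Lindeberg's replacement method. Let $V_{j_g}$ be the column selected in group $g$. Put
$$
\mu_g=\frac{\alpha}{\sqrt{\bar s}}\sum_{i\le g}V_{j_i},\qquad \varsigma_g^2=1-\frac{\alpha^2g}{\bar s},\qquad F_g=\int f(\mu_g+\varsigma_gz)\,d\gamma(z).
$$
Then $F_0=1$ and $F_{\bar s}=\mathsf T_\alpha f(Vv)$. Let $\rho_g=\alpha/(\sqrt{\bar s}\,\varsigma_{g-1})$, which satisfies the hypothesis of Lemma 2. Let $\delta_g$ be the supremum in that lemma for $\rho_g$ and the columns of group $g$.

If $F_{g-1}\ge e^{-\kappa}$, then $\varphi(z)=f(\mu_{g-1}+\varsigma_{g-1}z)/F_{g-1}$ is a $2\kappa$-product, and $F_g=F_{g-1}\mathsf T_{\rho_g}\varphi(V_{j_g})$. Otherwise we use $F_g\ge0$. In both cases
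$$
\mathbb E_{j_g}F_g\ge(1-\delta_g)F_{g-1}-e^{-\kappa}.
$$
Induction on $g$ proves the lemma with $\delta^*=\sum_g\delta_g+se^{-\kappa}$. ∎

### B.2 Two hypotheses

Suppose first that $m\le N$ and $\eta>0$. For a small constant $c_0$ and a large constant $C_*$, put
$$
r^2=c_0\min\Big\{\eta^2,\frac{\eta}{\sqrt{nL}},\frac m{n_0}\Big\},\quad d=\Big\lceil\frac{r^2nL}{c_0}\Big\rceil,\quad \kappa=C_*m,\quad a=\frac\alpha2,\quad \sigma=\frac{ar}{1+r^2-a^2}.
$$
Then $r^2\le c_0$, $\ r^2d\le2c_0\eta^2$ and $d\le2n^2$. Put $J=\lfloor p/(3\bar s)\rfloor$ and $J'=\lfloor p/(3d)\rfloor$. The assumption on $p$ gives $J'\ge8n$ and $dJ'\ge p/6$.

Draw an $(\bar s,J)$-vector $v$ and $(d,J')$-vectors $u_1,\dots,u_K$, all independent. The design matrix at site $k$ consists of an intercept, a block $V_k$ with $\bar sJ$ columns, and a block $U_k$ with $dJ'$ columns. The remaining columns are independent standard normal, and we regard them as part of the seed.

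Under both hypotheses, $V_0,U_0$ and $(y_k,V_k)_{k\ge1}$ have independent standard normal entries, and
$$
U_k=r\,y_ku_k^\top+\Gamma_k,\qquad \xi_k:=\Gamma_ku_k\qquad(k\ge1).
$$
Under $\mathbb P_0$, the $\Gamma_k$ and $y_0$ are standard normal and independent of everything else. Under $\mathbb P_1$, the matrices $\Gamma_k(I-u_ku_k^\top)$ are generated in the same way, but
$$
\xi_k=aV_kv+\sqrt{1-a^2}\,g_k,\qquad y_0=-\sigma V_0v+\sqrt{1-\sigma^2}\,g_0,
$$
with independent standard normal vectors $g_k$.

Given $(v,u_1,\dots,u_K)$, the rows at each site are independent draws from a Gaussian linear model. Under $\mathbb P_1$, the target has slope $-\sigma v$ and error variance $1-\sigma^2$. Since $U_ku_k-aV_kv=ry_k+\sqrt{1-a^2}\,g_k$, source $k$ has
$$
\text{slope}\quad\frac{r\,u_k}{1+r^2-a^2}-\sigma v,\qquad\text{error variance}\quad\frac{1-a^2}{1+r^2-a^2}.
$$
Under $\mathbb P_0$ the same formulas hold with $a=\sigma=0$. Each quantile intercept is $\Phi^{-1}(\tau)$ times the error standard deviation. So every contrast has $\ell_1$-norm at most $2r\sqrt d+Cr^2\le\eta$. The only nontrivial covariance block of a source is $\begin{pmatrix}1+r^2&a\\a&1\end{pmatrix}$. Hence both hypotheses are mixtures of models in $\Theta(s,\eta)$.

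### B.3 The information in a transcript

All expectations in this subsection are under $\mathbb P_0$. Put $t_k=U_k^\top y_k$. Given all the data, the selected coordinates of $u_k$ are independent across groups and sources. Within a group, their probabilities are proportional to $\exp(rt_{kj}/\sqrt d)$.

Let $E$ be the event that $r|t_{kj}|/\sqrt d\le1/3$ for all $k,j$. With probability at least $0.99$, we have $\|y_k\|_2^2\le Cn$ and $\|\Gamma_k^\top y_k\|_\infty\le C\sqrt{nL}$ for all $k$. Since $r^2nL/d\le c_0$, it follows that $\mathbb P_0(E)\ge0.99$. On $E$, every selection probability is at most $2/J'$.

Let $\bar u_k=\mathbb E(u_k\mid y_k,t_k)$ and $\hat u_k=\bar u_k/\|\bar u_k\|_2$. Let $u_k^\perp=(I-\hat u_k\hat u_k^\top)u_k$. Always $\|\bar u_k\|_2^2\ge1/J'$, and on $E$ we have $0\le\langle u_k,\bar u_k\rangle\le2/J'$. Hence, on $E$,
$$
\langle u_k,\hat u_k\rangle^2\le\frac4{J'},\qquad 
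\mathbb E\Big[\frac{u_k^\perp(u_k^\perp)^\top}{\|u_k^\perp\|_2^2}\,\Big|\,\text{data}\Big]\preceq\frac4{dJ'}I\preceq\frac{24}pI. \tag{12}
$$
The second bound uses $\|u_k^\perp\|_2^2\ge1/2$ and $\mathrm{Cov}(u_k\mid\text{data})\preceq2I/(dJ')$.

Let $P_k$ be the projection onto $y_k^\perp$. Let $\mathcal W$ be generated by the seed, the target sample and
$$
(y_k,\ V_k,\ t_k,\ P_kU_k\hat u_k,\ u_k)_{k\ge1}.
$$
Let $\mathcal V$ be generated by $\mathcal W$ and the transcript $\Pi$. Given $\mathcal W$, the remaining data of source $k$ are $G_k=P_kU_k(I-\hat u_k\hat u_k^\top)$. These matrices are independent, and each is standard Gaussian on the space $\{G:y_k^\top G=0,\ G\hat u_k=0\}$.

Given $\mathcal W$ and the earlier bits, each bit depends on only one $G_k$. Fixing the transcript therefore restricts $(G_1,\dots,G_K)$ to a product set. So the $G_k$ remain independent given $\mathcal V$. Their conditional laws $\nu_k$ do not depend on $u_1,\dots,u_K$. There are at most $2^{mp}$ transcripts given $\mathcal W$, and hence
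$$
\mathbb E\sum_kD(\nu_k)=\mathbb E\log\frac1{\mathbb P_0(\Pi\mid\mathcal W)}\le mp. \tag{13}
$$

Define
$$
f_k=\mathbb E[\mathsf M_{1/2}(\xi_k,\cdot)\mid\mathcal V]\quad(k\ge1),\qquad f_0=\mathsf M_{\sigma/\alpha}(-y_0,\cdot).
$$

**Lemma 4.** *We have $\mathbb E\big[\mathbf 1_E\sum_{k=0}^KD(f_k)\big]\le Cm$, where $C$ does not depend on $C_*$.*

*Proof.* Since $\sigma/\alpha\le r$,
$$\mathbb ED(f_0)=-\tfrac{n_0}2\log(1-\sigma^2/\alpha^2)\le n_0r^2\le m.$$

For $k\ge1$, $f_k$ is the density given $\mathcal V$ of $\xi_k'=(\xi_k+\sqrt3\,g)/2$, where $g$ is a fresh standard normal vector. Write $\xi_k=\xi_k^\circ+G_ku_k^\perp$, where
$$
\xi_k^\circ=(I-P_k)\xi_k+\langle u_k,\hat u_k\rangle P_kU_k\hat u_k
$$
is $\mathcal W$-measurable. The chain rule and data processing give
$$
\mathbb E[\mathbf 1_ED(f_k)]\le\mathbb E\big[\mathbf 1_ED(\mathrm{Law}(\xi_k'\mid\mathcal W))\big]+\mathbb E\big[\mathbf 1_ED(\pi_{u_k}\nu_k)\big]. \tag{14}
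$$
Here $\pi_u$ is the orthogonal projection $G\mapsto Gu^\perp(u^\perp)^\top/\|u^\perp\|_2^2$.

Given $\mathcal W$, the vector $\xi_k'$ is Gaussian with mean $\xi_k^\circ/2$. Its covariance has one eigenvalue $3/4$, and all the others equal $1-\langle u_k,\hat u_k\rangle^2/4$. By (12), $\mathbb E[\mathbf 1_E\|\xi_k^\circ\|_2^2]\le1+4n/J'$. So the first term in (14) is at most $C(1+n/J')\le C$.

For the second term, average over $u_k$ given the data and the seed, which fix $\nu_k$. By (12) and the Brascamp–Lieb inequality, this term is at most $(24/p)\,\mathbb ED(\nu_k)$. Sum over $k$, and use (13) and $K\le m$. ∎

### B.4 Completion of the proof

Given $v$, the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ for the data and the $u_k$ is
$$
\mathsf M_\sigma(-y_0,V_0v)\prod_{k\ge1}\mathsf M_a(\xi_k,V_kv).
$$
Stack the $V_k$ into a matrix $V$, and let $f=f_0\otimes\dots\otimes f_K$. The $\xi_k$ are independent given $\mathcal V$, and $a=\alpha/2$. So the likelihood ratio on $\mathcal V$ is
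$$
\Lambda=\mathbb E_v\,\mathsf T_\alpha f(Vv).
$$
The density $f_0$ factorizes over observations, and $n_0\le Kn$. Thus $f$ factorizes over at most $2K$ blocks of dimension at most $n$.

We next write $f$ as a mixture of bounded products. For a block density $\phi$, let $B_j=\{\lceil\log_+\phi\rceil=j\}$ and $\pi_j=\int_{B_j}\phi\,d\gamma$ for $j\ge0$. Then $\phi=\sum_j\pi_j\phi_j$, with $\phi_j=\phi\mathbf 1_{B_j}/\pi_j\le e^j/\pi_j$. We have $\sum_jj\pi_j\le D(\phi)+2$. Comparison with the weights $2^{-j-1}$ gives $\sum_j\pi_j\log(1/\pi_j)\le D(\phi)+3$. Therefore
$$
\sum_j\pi_j\log\|\phi_j\|_\infty\le2D(\phi)+5 .
$$
Apply this decomposition in every block. Let $\varpi$ be the total weight of the resulting components of $f$ that are not $\kappa$-products. Markov's inequality and Lemma 4 give $\mathbb E_0[\mathbf 1_E\varpi]\le Cm/\kappa\le0.01$ for large $C_*$.

The density $f$ depends on $V$, but Lemma 3 is uniform over $\kappa$-products. It therefore gives $\Lambda\ge1-\varpi-\delta^*(V)$. Since $p\ge Cs^3K^2n$, we have $\mathbb E\delta^*\le0.01$. The total variation distance between the hypotheses on $\mathcal V$ is thus
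$$
\mathbb E_0(1-\Lambda)_+\le\mathbb P_0(E^c)+\mathbb E_0[\mathbf 1_E\varpi]+\mathbb E\delta^*\le0.03 .
$$

The estimator is $\mathcal V$-measurable. The target slope is zero under $\mathbb P_0$ and has norm $\sigma$ under $\mathbb P_1$. So for some model in $\Theta(s,\eta)$, $\|\hat\beta-\beta\|_2\ge\sigma/2$ with probability at least $0.48$. Since $m\le N\le p$, we have $\log\kappa\le CL$, and
$$
\sigma^2\ge\frac{c\,s\,r^2}{mL}\ge cL^{-3/2}\min\Big\{\frac s{n_0},\ \zeta(n)\frac sm\Big\}. \tag{15}
$$

The remaining terms of $R(m)$ are those of Li et al. (2022). They need no communication constraint, and we recall the argument. Use standard normal covariates and Gaussian errors of variance one. Give the target slope $s'$ entries $\pm\theta$ with random signs, in one of two ways.

- All sites share this slope, with $s'=\bar s$ and $\theta=c/\sqrt N$.
- The source slopes are zero, with $\theta=c(\eta\wedge n_0^{-1/2})$ and $s'=\bar s\wedge\lfloor\eta/\theta\rfloor$. This case is needed only for $\eta>0$.

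Two models that differ in one sign have relative entropy at most $4c^2$. So each sign is misjudged with probability at least $0.49$. It follows that at least a tenth of the signs are misjudged with probability at least $1/3$. The squared error is then at least $s'\theta^2/10$. This gives the lower bounds $cs/N$ and $c\min\{s/n_0,\zeta(n_0)\}$.

If $m>N$ or $\eta=0$, the right side of (15) is at most $s/N$, so (15) is not needed. In every case, the largest of the available bounds is at least $cL^{-3/2}R(m)$. ∎
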